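\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ri}{\operatorname{ri}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{An elementary proof of the dual expression for\\
robust constraints with positive-valued parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tanaka, Li, Yamanaka, Fukuda and Yamashita introduced an uncertainty set that
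keeps uncertain parameters positive. Their main theorem turns a concave robust
constraint over this set into a finite dual system, by means of Fenchel duality
and a calculus of support functions. We give a short proof that invokes no
duality or separation theorem. The constraint is written as three affine
equations on a product set, multipliers are chosen one real number at a time,
and the dual system is read off from one identity. The published statement
requires a dual vector to be strictly positive, and in that form it can fail
when the robust constraint is active. We prove the equivalence with zero
entries allowed, and determine exactly when the strict form holds. We also
prove the probabilistic guarantee of the same paper in a few lines, with less
than half of the original uncertainty level.\\

\noindent\textbf{Keywords:} Robust optimization, positive-valued parameters,
dual expression, Lagrange multipliers, probabilistic guarantee.\\

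\noindent\textbf{Mathematics subject classification:} 90C17, 90C25, 90C46
\end{abstract}

\section{Introduction}\label{sect:intro}

A robust constraint asks that $f(a,x)\le 0$ hold for every parameter $a$ in an
uncertainty set. It is thus an infinite family of inequalities in the decision
$x$. An uncertainty set is useful in computation when this family can be
replaced by finitely many explicit constraints.

General methods are available when $f$ is concave in $a$. The work~\cite{BHV}
uses Fenchel duality to express the constraint through the conjugate of $f$ and
the support function of the uncertainty set. The paper~\cite{ZKW} starts from
strong duality for closed convex functions under a Slater condition, and works
with closed perspectives of the conjugates of the functions that describe the
set. In both approaches, a general duality theorem is followed by a computation
of conjugates for the model at hand.

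For positive parameters, such as prices or solar irradiance, Tanaka et
al.~\cite{TLYFY} proposed a set built from the function $t-\ln t-1$. Their main
result is its dual expression~\cite[Theorem~3.7]{TLYFY}, and their derivation
is the only one for this model that we know of. It translates a lifted set so
that the theorem of~\cite{BHV} applies, computes three support functions in
three lemmas, and combines them, at which point the translation cancels. Along
the way it imports three more rules from~\cite{BHV}: for intersections, for
systems of convex inequalities, and for compositions with linear maps.

We show that these steps can be dispensed with. Once the arguments of $f$ and
of the two norms in the model are treated as independent variables, only affine
equations link the parts of the problem. The multiplier of one such equation
can be written down as a supremum of ratios, and induction handles the rest.
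The resulting Lagrangian is a sum of functions of separate variables, whose
suprema are the terms of the dual expression. Both implications are obtained
together, and the proof depends on no cited result. Singular matrices,
unbounded sets and functions $f$ that are not closed need no separate
treatment.

The ingredients are classical. Lemma~\ref{lem:mult} is a case of the Lagrange
multiplier theorem~\cite[Theorem~28.2]{Roc}, and we prove it by the
one-dimensional extension argument of Helly, Hahn and Banach. Introducing
variables before dualizing is a standard device~\cite[Section~5.7.1]{BV}. The
conjugate of $t-\ln t-1$ is familiar from Burg entropy
models~\cite{BHWMR}, and our interior point is the one chosen in~\cite{TLYFY}.
Our contribution is the short derivation that results from combining them.

The statement of the theorem needs one correction. The system
in~\cite[Theorem~3.7]{TLYFY} requires a multiplier $u$ to be strictly positive,
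and Example~\ref{ex:strict} shows that the ``only if'' part is then false in
general. Theorem~\ref{thm:dual} admits $u_k=0$, in agreement with the closed
perspectives of~\cite{ZKW} and with the constraints $u\ge0$ written in the
experiments of~\cite[Section~5]{TLYFY}. Nothing is lost by this:
Corollary~\ref{cor:strict} gives a necessary and sufficient condition for the
strict system to be solvable.

Section~\ref{sect:pre} recalls the model. Section~\ref{sect:dual} proves the
dual expression and then treats its strict form. Section~\ref{sect:prob} gives
a short proof of the other principal result of~\cite{TLYFY}, the probabilistic
guarantee, and Section~\ref{sect:conc} concludes.

\section{Preliminaries}\label{sect:pre}

This section fixes our conventions and describes the constraint under study.

\subsection{Basic definitions and notation}

We write $\R^m_+$ and $\R^m_{++}$ for the nonnegative and positive orthants,
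and $e$ for the vector of ones. Inequalities between vectors are componentwise.
The norm $\|\cdot\|$ on $\R^m$ is arbitrary, and
$\|s\|_*\coloneqq\sup_{\|b\|\le1}s^\T b$. Let
\[
  g(t)\coloneqq t-\ln t-1,\qquad t>0 .
\]
This function is convex and nonnegative, and $g(1)=0$. We apply it to vectors
componentwise.

A concave function $f(\cdot,x)$ may take the value $-\infty$, but not
$+\infty$. The set where it is finite is $\dom f(\cdot,x)$, and its concave
conjugate is
\[
  f_*(v,x)\coloneqq\inf_{a\in\dom f(\cdot,x)}\{v^\T a-f(a,x)\}.
\]
The interior of a convex set $S$ within its affine hull is $\ri S$.

\subsection{Uncertainty model for positive-valued parameters}

\begin{dfn}[{\cite[(3.4)]{TLYFY}}]
Let $a^0\in\R^m_{++}$, $A^0\coloneqq\diag(a^0)$, $A,V\in\R^{m\times m}$ and
$\tau,\delta\ge0$. The uncertainty set is
$\Omega\coloneqq\{A^0z\mid (z,y)\in Z\}$, where
\[
  Z\coloneqq\bigl\{(z,y)\in\R^m_{++}\times\R^m \bigm|
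  g(z)\le y,\ \|Ay\|\le\tau,\ \|V(z-e)\|\le\delta\bigr\}.
\]
\end{dfn}

The basic model of~\cite{TLYFY} is the case $V=O$. The robust constraint is
\begin{equation}\label{eq:robust}
  f(a,x)\le0\quad\text{for all }a\in\Omega .
\end{equation}
Throughout Section~\ref{sect:dual}, the decision $x\in\R^n$ is fixed.

\begin{assum}\label{as:main}
The function $f(\cdot,x)$ is concave, $a^0\in\ri\dom f(\cdot,x)$, and $\tau>0$.
\end{assum}

The first two conditions are the hypotheses of~\cite[Theorem~3.7]{TLYFY}. The
third is imposed in~\cite[Section~3.2.1]{TLYFY}, and Example~\ref{ex:tau} shows
that it cannot be dropped.

\section{Derivation of the dual expression}\label{sect:dual}

We first prove two elementary lemmas and deduce the theorem from them. We then
examine when the multiplier $u$ can be taken strictly positive.

\subsection{Two elementary lemmas}

The first lemma removes affine equations from a concave inequality.

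\begin{lemma}\label{lem:mult}
Let $D\subseteq\R^N$ be convex, let $F\colon D\to\R$ be concave, and let
$\ell_1,\dots,\ell_p$ be affine functions that vanish at a point $\xi^0\in D$.
Suppose that
\begin{equation}\label{eq:extend}
  \text{for each $\xi\in D$ there is $t>0$ with }\xi^0+t(\xi^0-\xi)\in D .
\end{equation}
Then $F\le0$ on $D\cap\{\ell_1=\dots=\ell_p=0\}$ if and only if
$F-\sum_j\theta_j\ell_j\le0$ on $D$ for some $\theta\in\R^p$.
\end{lemma}

\begin{proof}
The ``if'' part is clear. For the converse, first let $p=1$ and $\ell=\ell_1$.
If $\ell$ vanishes on $D$, take $\theta=0$. Otherwise $\ell$ takes both signs on
$D$, by~\eqref{eq:extend} and the identity
$\ell(\xi^0+t(\xi^0-\xi))=-t\ell(\xi)$. Let $\xi,\xi'\in D$ satisfy
$\ell(\xi)=\alpha>0$ and $\ell(\xi')=-\beta<0$. Then $\ell$ vanishes at
$(\beta\xi+\alpha\xi')/(\alpha+\beta)\in D$, so concavity gives
$\beta F(\xi)+\alpha F(\xi')\le0$, that is,
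\[
  \frac{F(\xi)}{\ell(\xi)}\le\frac{F(\xi')}{\ell(\xi')} .
\]
The supremum $\theta$ of the left-hand ratios is therefore finite, and is at
most every right-hand ratio. Hence $F\le\theta\ell$ where $\ell>0$ and where
$\ell<0$. Where $\ell=0$, this is the hypothesis.

For $p>1$, the convex set $D'=D\cap\{\ell_1=\dots=\ell_{p-1}=0\}$ contains
$\xi^0$ and inherits~\eqref{eq:extend}. The case $p=1$ gives $\theta_p$ with
$F-\theta_p\ell_p\le0$ on $D'$. Now apply induction to the concave function
$F-\theta_p\ell_p$.
\end{proof}

The second lemma produces the logarithmic term. Define
\[
  K\coloneqq\{(u,w)\in\R^2\mid u>0,\ u>w\}\ \cup\ \{(0,w)\mid w\le0\},
\]
and read $u\ln(1-w/u)$ as $0$ when $u=0$.

\begin{lemma}\label{lem:log}
For $u,w\in\R$,
\[
  \sup_{z>0,\ y\ge g(z)}\{w(z-1)-uy\}=
  \begin{cases}
    -u\ln(1-w/u)-w, & (u,w)\in K,\\
    +\infty, & \text{otherwise}.
  \end{cases}
\]
\end{lemma}

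\begin{proof}
If $u<0$, let $y\to\infty$. If $u\ge0$, we may take $y=g(z)$, which leaves the
concave function $(w-u)(z-1)+u\ln z$. When $u>0$ and $u>w$, it has the stated
value at its stationary point $z=u/(u-w)$. When $u=0\ge w$, its supremum is
$-w$, approached as $z\downarrow0$. In the remaining cases it tends to
$+\infty$ as $z\to\infty$.
\end{proof}

\subsection{The dual expression}

We can now prove the main result.

\begin{thm}\label{thm:dual}
Under Assumption~\ref{as:main}, the robust constraint~\eqref{eq:robust} holds
if and only if there are $u,v,w,s^1,s^2\in\R^m$ such that
\begin{equation}\label{eq:dual}
\begin{gathered}
  (a^0)^\T v-\sum_{k=1}^m\Bigl\{u_k\ln\Bigl(1-\frac{w_k}{u_k}\Bigr)+w_k\Bigr\}
  +\tau\|s^1\|_*+\delta\|s^2\|_*-f_*(v,x)\le0,\\
  A^\T s^1=u,\qquad w+V^\T s^2=A^0v,\qquad (u_k,w_k)\in K\quad(k=1,\dots,m).
\end{gathered}
\end{equation}
\end{thm}

\begin{proof}
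Let $D$ be the convex set of all $\xi=(a,z,y,b,c)\in\R^{5m}$ with
\[
  a\in\dom f(\cdot,x),\qquad z\in\R^m_{++},\quad g(z)\le y,\qquad
  \|b\|\le\tau,\qquad \|c\|\le\delta .
\]
Constraint~\eqref{eq:robust} says that $F(\xi)\coloneqq f(a,x)$ is nonpositive
at the points of $D$ where
\[
  a-A^0z=0,\qquad Ay-b=0,\qquad V(z-e)-c=0 .
\]
Choose $\eta>0$ with $\eta\|Ae\|<\tau$. The point
$\xi^0=(a^0,e,\eta e,\eta Ae,0)\in D$ solves these equations. For $\xi\in D$
and small $t>0$, the point $\xi^0+t(\xi^0-\xi)$ lies in $D$, because
$a^0\in\ri\dom f(\cdot,x)$, the inequalities on $z,y,b$ are strict at $\xi^0$,
and $\|{-tc}\|\le\delta$. By Lemma~\ref{lem:mult}, \eqref{eq:robust} holds if
and only if, for some $v,s^1,s^2\in\R^m$, the function
\[
  L\coloneqq f(a,x)-v^\T(a-A^0z)-(s^1)^\T(Ay-b)-(s^2)^\T\bigl(V(z-e)-c\bigr)
\]
is nonpositive on $D$. With $u\coloneqq A^\T s^1$ and
$w\coloneqq A^0v-V^\T s^2$, we have
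\begin{equation}\label{eq:split}
\begin{split}
  L={}&(a^0)^\T v+\sum_{k=1}^m\{w_k(z_k-1)-u_ky_k\}\\
      &+(s^1)^\T b+(s^2)^\T c+\{f(a,x)-v^\T a\}.
\end{split}
\end{equation}
The blocks $(z_k,y_k)$, $b$, $c$ and $a$ vary independently in $D$, so
$\sup_DL$ is computed term by term. Lemma~\ref{lem:log} evaluates the terms of
the sum. By definition, the last three terms have suprema $\tau\|s^1\|_*$,
$\delta\|s^2\|_*$ and $-f_*(v,x)$. No supremum is $-\infty$, so the condition
$\sup_DL\le0$ is exactly~\eqref{eq:dual}.
\end{proof}

\begin{remark}
Applying the theorem to $f-\gamma$ for $\gamma\in\R$ shows that
$\sup_{a\in\Omega}f(a,x)$, when finite, is the minimum of the left-hand side of
the inequality in~\eqref{eq:dual} subject to the other constraints. This covers
uncertain objective functions as well.
\end{remark}

\subsection{The case of strictly positive multipliers}

The system printed in~\cite[Theorem~3.7]{TLYFY} has $u\in\R^m_{++}$ and
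$u-w\in\R^m_{++}$ in place of $(u_k,w_k)\in K$. In other words, it
is~\eqref{eq:dual} with the added requirement $u\in\R^m_{++}$. We call it the
\emph{strict system}. The same argument decides when it has a solution.

\begin{cor}\label{cor:strict}
Under Assumption~\ref{as:main}, the strict system is solvable if and only if
there is $\kappa>0$ such that
\begin{equation}\label{eq:margin}
  f(A^0z,x)+\kappa\,e^\T(y-g(z))\le0\quad\text{for all }(z,y)\in Z .
\end{equation}
In particular, if $Z$ is bounded and $\sup_{a\in\Omega}f(a,x)\ne0$, then
\eqref{eq:robust} holds if and only if the strict system is solvable.
\end{cor}

\begin{proof}
Put $r\coloneqq y-g(z)$. The function $F+\kappa e^\T r$ is concave on $D$. By
Lemma~\ref{lem:mult}, \eqref{eq:margin} holds if and only if
$L+\kappa e^\T r\le0$ on $D$ for some $v,s^1,s^2$. For fixed $a,z,b,c$, the
vector $r$ ranges over $\R^m_+$ and enters~\eqref{eq:split} only through
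$-u^\T r$. Thus $L+\kappa e^\T r\le0$ on $D$ if and only if $u\ge\kappa e$ and
$L\le0$ on $D$. So~\eqref{eq:margin} holds exactly when~\eqref{eq:dual} has a
solution with $u\ge\kappa e$, which proves the first claim.

Condition~\eqref{eq:margin} always implies~\eqref{eq:robust}. If $Z$ is
bounded, then $e^\T r\le e^\T y$ is bounded above on $Z$, so
$\sup_{a\in\Omega}f(a,x)<0$ implies~\eqref{eq:margin} for small $\kappa$.
\end{proof}

\begin{remark}
Since $g$ has bounded sublevel sets, $Z$ is bounded as soon as $y$ is bounded on
it, for instance when $A$ is nonsingular. Boundedness is also a hypothesis
of~\cite[Corollary~3.3]{TLYFY}, on which the original proof rests. Without it
the strict system is never solvable, because the relations $u\in\R^m_{++}$,
$y\ge0$ and $u^\T y=(s^1)^\T Ay\le\tau\|s^1\|_*$ would bound $y$.
\end{remark}

The following examples show that the values $u_k=0$ and the hypothesis $\tau>0$
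are both needed, even for linear constraints.

\begin{example}[Failure of the strict form]\label{ex:strict}
Let $m=n=1$, $a^0=A=V=\tau=1$, $\delta=1/2$, $f(a,x)=a-x$ and $x=3/2$, with the
absolute value as the norm. Since $g(1/2)<1$ and $g(3/2)<1$, we have
$\Omega=[1/2,3/2]$, and~\eqref{eq:robust} holds. However, \eqref{eq:margin}
fails at $(z,y)=(3/2,1)$ for every $\kappa>0$, so the strict system has no
solution. System~\eqref{eq:dual} is solved by $u=w=s^1=0$ and $v=s^2=1$.

The failure also occurs when $V=O$. For $f(a,x)=a^\T x$ and $x=0$,
constraint~\eqref{eq:robust} holds, while~\eqref{eq:margin} fails at
$(e,\eta e)\in Z$.
\end{example}

\begin{example}[The case $\tau=0$]\label{ex:tau}
Let $m=n=1$, $a^0=A=1$, $V=\tau=\delta=0$, $f(a,x)=a-x$ and $x=1$. Then
$\Omega=\{1\}$ and~\eqref{eq:robust} holds. As $f_*(1,x)=1$ and
$f_*(v,x)=-\infty$ for $v\ne1$, system~\eqref{eq:dual} forces $v=w=1$, $u>1$
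and $-u\ln(1-1/u)\le1$. This is impossible, since $-\ln(1-t)>t$ for $0<t<1$.
\end{example}

\section{Probabilistic guarantee}\label{sect:prob}

We turn to~\cite[Theorem~4.11]{TLYFY}, which bounds the probability that a
robust feasible decision is feasible for lognormal data. We keep the $\chi^2$
confidence region used there. The comparison of $g$ with $|\ln t|$, made by a
case analysis in~\cite[Lemma~4.10]{TLYFY}, is replaced by one estimate of the
exponential series.

\begin{assum}\label{as:prob}
The variables $\ln a_i$ are independent and normal, with means $\ln a^0_i$ and
variances $\lambda_i>0$. The set $\Omega$ is defined with the Euclidean norm,
$A=\diag(\lambda_1^{-1/2},\dots,\lambda_m^{-1/2})$ and $V=O$.
\end{assum}

For $0<\varepsilon<1$, let $\rho>0$ be such that $\rho^2$ is the
$(1-\varepsilon)$-quantile of the $\chi^2$-distribution with $m$ degrees of
freedom. Put $\lambda\coloneqq\max_i\lambda_i$ and
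$R\coloneqq\rho\sqrt\lambda$.

\begin{thm}\label{thm:prob}
Under Assumption~\ref{as:prob}, suppose that
\[
  \tau\ge\tau_\varepsilon\coloneqq\frac{\exp(R)-1-R}{\sqrt\lambda}.
\]
Then $\mathbb{P}(a\in\Omega)\ge1-\varepsilon$. Hence, for any function $f$, if
$f(\cdot,x)\ge0$ on $\Omega$, then $f(a,x)\ge0$ with probability at least
$1-\varepsilon$.
\end{thm}

\begin{proof}
Let $z_i=a_i/a^0_i$ and $d_i=\ln z_i$. The vector $Ad$ is standard normal, so
the event $\|Ad\|_2\le\rho$ has probability $1-\varepsilon$. On this event
$|d_i|\le R$, and therefore
\[
  0\le g(z_i)=\sum_{j\ge2}\frac{d_i^{\,j}}{j!}
  \le|d_i|\sum_{j\ge2}\frac{R^{j-1}}{j!}
  =\frac{\tau_\varepsilon}{\rho}\,|d_i| .
\]
Since $A$ is diagonal,
$\|Ag(z)\|_2\le(\tau_\varepsilon/\rho)\|Ad\|_2\le\tau$. Thus $(z,g(z))\in Z$
and $a\in\Omega$.
\end{proof}

\begin{remark}
The hypothesis of~\cite[Theorem~4.11]{TLYFY} is $\tau\ge\rho(\exp(R)-1)$. Since
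\[
  \tau_\varepsilon=\rho\sum_{j\ge1}\frac{R^j}{(j+1)!}
  <\frac{\rho}{2}\bigl(\exp(R)-1\bigr),
\]
Theorem~\ref{thm:prob} contains that result and more than halves its threshold.
\end{remark}

\section{Conclusion}\label{sect:conc}

We derived the dual expression for the uncertainty model of~\cite{TLYFY} from
an inequality between ratios and a maximization in one variable. The argument
shows that zero multipliers must be admitted, and it identifies the cases in
which they can be avoided. The probabilistic guarantee follows from the
exponential series, with a smaller uncertainty level. In the proof of
Theorem~\ref{thm:dual}, the formula for $g$ is needed only in
Lemma~\ref{lem:log}. For any other convex function on $(0,\infty)$ that
vanishes at $1$, an extension suggested in~\cite[Section~6]{TLYFY}, only that
scalar supremum has to be recomputed.

\end{document}
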